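# Social Effects from Two Endogenous Network Layers with Common Pair Effects: Identification and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Using one network layer as an instrument for another requires that layer to be exogenous. This paper shows that two endogenous layers can suffice in the linear-in-means model. The layers are undirected and unweighted, and social effects run through the first. The identifying assumption is that, given the covariates and errors, the probability of the multiplex network depends only on its flattened version and on the degrees in each layer. This covers a logit model with unrestricted pair and node-by-layer effects, together with correlated shocks of any range along the flattened network. Under moment and variation conditions, peer and contextual effects are identified if and only if, with positive probability, the two layers form an alternating circuit. For one sparse network with independent pairs, single-layer link probabilities of order at most $1/n$ and bounded node-by-layer effects, there is a sharp threshold. Let $\lambda$ be the largest eigenvalue of the matrix of geometric means of the two single-layer link probabilities. If $\lambda$ stays bounded above one, a three-step estimator is root-$n$ consistent. If it stays bounded below one, no estimator is consistent throughout the model.

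*Keywords:* Endogenous Networks; Linear-in-Means Models; Multiplex Networks; Fixed Effects; Phase Transition

*JEL codes:* C13, C21, C31

## 1 Introduction

People who are linked tend to have similar outcomes, and applied work asks how much of this similarity is influence. The usual framework is the linear-in-means model (Manski, 1993; Bramoullé, Djebbari and Fortin, 2009),

$$
y=\alpha\iota+\beta Wy+WX\delta+X\gamma+v. \tag{1.1}
$$

Here $y$ holds the outcomes of $n$ agents, $\iota$ is a vector of ones, $X$ is an $n\times k$ matrix of covariates, $W$ is a row-normalized adjacency matrix and $v$ is unobserved. The peer effect $\beta$ and the contextual effects $\delta$ are hard to recover because agents choose their links on unobservables and linked agents share shocks (Shalizi and Thomas, 2011).

Estrada, Huynh, Jacho-Chávez and Sánchez-Aragón (2026) address this problem with a second layer $W_0$ of links among the same agents. They require $E[v\mid X,W_0]=0$. That is natural when the second layer is randomized, as in Chan et al. (2024). In observational data, however, the forces that make one layer endogenous usually act on the other as well. Their extension for this case allows one common effect per group of $W_0$. It leaves open whether a second layer helps when it is just as confounded as the first.

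This paper shows that it does, provided the confounding at the level of pairs is common to the layers. The idea is to condition on which pairs are linked and on how many links each agent has in each layer. The only variation left is which layer each link belongs to, and Assumption 1 below treats that variation as random. The flattened network may be formed in any way, the errors may depend on it in any way, and no covariate needs to be exogenous.

Three results follow for undirected, unweighted layers, under Assumption 1 and the moment and variation conditions of Section 3.

1. **Identification.** The effects $(\beta,\delta)$ are identified if and only if, with positive probability, the links can be reassigned between layers without changing what was conditioned on. When only links and degrees are conditioned on, this means that some circuit alternates between the layers (Theorem 1).
2. **Estimation.** If the number of reassignments grows exponentially in $n$, one sparse network gives a root-$n$ consistent estimator. It also gives a confidence set that is valid at every $n$ and shrinks at the same rate (Theorem 2).
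3. **A sharp threshold.** In a sparse model with independent pairs (Assumption 4), root-$n$ estimation is possible when an inter-layer eigenvalue is above one, and consistent estimation is impossible when it is below one (Theorem 3). For two independent Erdős–Rényi layers, the dividing line is where the product of their mean degrees equals one.

These assumptions do not nest those of Estrada et al. (2026), who leave the formation of $W$ unrestricted in return for an exogenous $W_0$. Unlike the control-function methods of Goldsmith-Pinkham and Imbens (2013) and Johnsson and Moon (2021), the method here needs no low-dimensional confounder. Unlike Jochmans (2023), it lets an agent's error depend on links between other agents. Unlike An et al. (2026), it does not require distant agents to be unconfounded. The second layer is closest in spirit to a negative control (Egami and Tchetgen Tchetgen, 2024).

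Several ingredients are borrowed. Conditioning away logit effects follows Chamberlain (1980) and Graham (2017); see Dano, Honoré and Weidner (2025) for general patterns of effects. Pelican and Graham (2020) use alternating swaps to test models of network formation. Subtracting a counterfactual statistic follows Borusyak and Hull (2023), and quadratic moments for (1.1) follow Lee (2007). The closest mathematical work is on planted matchings (Ding et al., 2023) and planted regular subgraphs (Gaudio et al., 2025), where alternating circuits determine whether a hidden subgraph can be recovered. Lemma B.5 is an inhomogeneous counterpart of their thresholds, with a different proof. The new steps are a globally monotone estimating equation, a randomization that controls it under arbitrary dependence of the errors, and the resulting threshold for social effects.

Section 2 defines the data structure and gives examples. Section 3 treats identification, Section 4 estimation and Section 5 the threshold. Section 6 concludes. Appendix A proves the main results from the lemmas in Appendix B.

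## 2 Background

### 2.1 Multiplex Networks

Let $G$ and $G_0$ be simple undirected graphs on $\{1,\dots,n\}$, viewed as sets of links. Write $d_i$ for the degree of $i$ in $G$, and $f_i$ for its degree in $G\cup G_0$. Set $W_{ij}=1/d_i$ if $ij\in G$ and $W_{ij}=0$ otherwise. A link is *red* if it lies only in $G$, and *blue* if it lies only in $G_0$.

The *flattened summary* is

$$
\mathcal F=\big(G\cup G_0,\;G\cap G_0,\;(d_i)_{i\le n},\;T(G,G_0)\big).
$$

Here $T$ is an optional statistic chosen by the researcher, and it is empty in the basic case. The summary also determines the degrees in $G_0$. Given $\mathcal F$, the first layer determines the second. Let $\mathcal R$ be the set of first layers compatible with $\mathcal F$, and call its members *recolorings*.

An *alternating circuit* is a closed walk of even length that uses no link twice and whose links are in turn red and blue. Exchanging the colors along it changes no degree. Conversely, the links on which two recolorings differ have equal red and blue degree at every node. Pairing red with blue ends at each node splits them into alternating circuits. Hence, when $T$ is empty, $|\mathcal R|>1$ if and only if an alternating circuit exists. The smallest example is $G=\{12,34\}$ and $G_0=\{23,41\}$.

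### 2.2 Some Examples

The layers might be two waves of a friendship survey, or two kinds of tie of which only one transmits the behavior studied. Suppose that

$$
ij\in G\iff \mu_{ij}+a_i+a_j\ge \epsilon_{ij},\qquad
ij\in G_0\iff \mu_{ij}+a_{0i}+a_{0j}\ge \epsilon_{0ij}, \tag{2.1}
$$

where the shocks are standard logistic and independent of each other and of $(\mu,a,a_0,X,v)$. The pair effects $\mu_{ij}$ and the node effects $a_i,a_{0i}$ may be related to $(X,v)$ in any way. Both layers are then endogenous, but the likelihood depends on them only through $\mathcal F$.

This property survives three changes:

- The likelihood may be multiplied by any function of the flattened network, which allows interdependent links.
- It may be multiplied by an unknown function of $T$. For instance, if $T$ counts the triangles in each layer, each layer may have its own transitivity.
- Shocks that depend on $\mathcal F$ may be added to $v$ after links are formed. Examples are shocks shared by linked pairs, shocks that diffuse over $G\cup G_0$, and effects of being isolated in $G$.

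## 3 The Model

Let $S=[y,X]$, $\theta=(\beta,\delta^\top)^\top$ and $\varepsilon=\alpha\iota+X\gamma+v$. Then (1.1) reads

$$
y=WS\theta+\varepsilon,\qquad |\beta|<1. \tag{3.1}
$$

The data are $(y,X,G,G_0)$, and $k=0$ is allowed. A *model* is a value of $\theta$ together with a law for $(G,G_0,X,\varepsilon)$. Along a sequence of models, $\theta$, $k$ and the constants $C\ge1$ and $c>0$ below do not depend on $n$. The Euclidean norm is $|\cdot|$.

**Assumption 1.** Conditional on $(\mathcal F,X,\varepsilon)$, the layer $G$ is uniformly distributed on $\mathcal R$.

Equivalently, the probability of $(G,G_0)$ given $(X,\varepsilon)$ depends on the layers only through $\mathcal F$. All the examples of Section 2.2 satisfy this. It rules out homophily and pair-level shocks that are specific to one layer, unless they operate through $T$.

**Assumption 2.** $E\sum_i\{f_i^2+(1+d_i)(\varepsilon_i^4+|x_i|^4)\}\le Cn$.

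**Assumption 3.** (a) Conditional on $(\mathcal F,X)$, the vector $\varepsilon$ has a density on $\mathbb R^n$ bounded by $C^n$. (b) Almost surely, for every $i$, unit vector $a$ and real $z$,

$$
\Pr\big(|a^\top x_i-z|\ge c\mid\mathcal F,(x_j)_{j\ne i}\big)\ge c .
$$

Assumption 3 excludes perfect homophily, under which exchanging one peer for another would change nothing. Part (a) holds if $\varepsilon$ is an arbitrary vector plus independent idiosyncratic noise with a bounded density. Part (b) allows binary covariates. Neither assumption requires dependence to decay with distance.

**Theorem 1.** *Fix $n$ and let Assumptions 1–3 hold.*

*(a) The coefficient $\theta$ is identified from the law of the data, among models satisfying these assumptions for some constants, if and only if $\Pr(|\mathcal R|>1)>0$. For empty $T$, this means that an alternating circuit exists with positive probability.*

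*(b) For every $\theta'\in(-1,1)\times\mathbb R^k$ there is a model with coefficient $\theta'$ and the same law of $(X,G,G_0)$ whose data are within total variation distance $1-E[1/|\mathcal R|]$ of the original data. It satisfies Assumptions 1–3 with constants depending only on $C,c,\theta,\theta'$.*

The usual condition $\beta\gamma+\delta\ne0$ is not needed. The theorem does not cover $(\alpha,\gamma)$, since the correlation between $x_i$ and $v_i$ is unrestricted.

The intuition for (a) is as follows. The map from the residuals at one parameter value to those at another is the gradient of a convex function, in an inner product weighted by degrees. All recolorings have the same degrees. If both parameter values satisfied Assumption 1, the maps of two recolorings would transport one distribution to the same target. Such a transport map is unique (Brenier, 1991). Lemma B.1 is a quantitative version of this argument.

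### 3.1 Identification Failure

If one layer contains the other, there is no alternating circuit and every $\theta'$ fits the data. In particular, a single layer is never enough under these assumptions. Links present in both layers cannot be recolored, so overlap plays no role here. What matters is that links exclusive to each layer chain together.

## 4 Three-Step Estimation

Write $\langle u,u'\rangle=\sum_i d_iu_iu_i'$ and $\|u\|^2=\langle u,u\rangle$, and let $d_+=\sum_id_i$. The row-normalized matrix of every recoloring is self-adjoint for this product and has norm at most one. Isolated agents receive weight zero.

Let $\nu(p)$ be the number of subsets of $G\cup G_0$ with at most $p$ links. Fix $p$ as the largest integer in $[0,|G\cup G_0|]$ with $\nu(p)^3\le|\mathcal R|$.

**Step One.** For each $\ell\ge1$, run $J_\ell=\lfloor p/(2\ell^3)\rfloor$ independent simple random walks of length $\ell$ on $G$. Each starts at $i$ with probability $d_i/d_+$. Let $P$ be the set of links that they traverse, so that $|P|\le p$.

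**Step Two.** Draw $G'$ uniformly from $\mathcal R_P=\{H\in\mathcal R:P\subseteq H\}$. Let $V$ be its row-normalized matrix.

**Step Three.** For a candidate $\vartheta=(b,\phi^\top)^\top$ and a vector $r$, define the $(k+1)$-vector

$$
h(V,r,\vartheta)=
\begin{pmatrix}
\tfrac12\big\langle r+VX\phi,\;V(I-bV)^{-1}(r+VX\phi)\big\rangle\\[3pt]
\big\langle VX,\;r+\tfrac12VX\phi\big\rangle
\end{pmatrix}, \tag{4.1}
$$

where the lower block is computed column by column. With $r(\vartheta)=y-WS\vartheta$, set

$$
m(\vartheta)=h(W,r(\vartheta),\vartheta)-h(V,r(\vartheta),\vartheta). \tag{4.2}
$$

The estimator $\hat\theta$ minimizes $|m(\vartheta)|$ over a compact set $\Theta\subset(-1,1)\times\mathbb R^k$ containing $\theta$.

The form of (4.1) makes $-m$ a monotone map in every sample. Step One takes the place of a weak-dependence assumption. The walks estimate $h$ to within order $\sqrt n$, and they are equally good walks for $G'$, so the two terms in (4.2) nearly agree at the truth. Revealing a few random coordinates to reduce dependence is known as pinning (Montanari, 2008). Here whole walks are pinned because $h$ involves every power of $W$.

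For inference, define

$$
Q(\vartheta)=\sum_id_i\max\{|r_i(\vartheta)|,|x_i^\top\phi|,|x_i|\}^4,\qquad
\kappa(b)=10\sqrt k+8\sum_{j\ge0}|b|^j(j+3)^{3/2},
$$

$$
\mathcal C_\tau=\{\vartheta\in\Theta:\ \tau p\,|m(\vartheta)|^2\le\kappa(b)^2d_+Q(\vartheta)\},\qquad 0<\tau<1 .
$$

Write $Y_n\gtrsim_p n$ if $\lim_{\eta\downarrow0}\limsup_n\Pr(Y_n<\eta n)=0$.

**Theorem 2.** *Under Assumption 1, $\Pr(\theta\in\mathcal C_\tau)\ge1-\tau$ for every $n$. If Assumptions 1–3 hold and $\log|\mathcal R|\gtrsim_p n$, then*

$$
|\hat\theta-\theta|=O_p(n^{-1/2}),\qquad \sup_{\vartheta\in\mathcal C_\tau}|\vartheta-\theta|=O_p(n^{-1/2}).
$$

The theorem does not require independent links. For empty $T$, a network with $\eta n$ link-disjoint alternating circuits has at least $2^{\eta n}$ recolorings. This covers clustered networks in which a fixed share of many small groups contains such a circuit.

## 5 A Sharp Threshold

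Short alternating circuits can be scarce in a sparse network. This section shows that long ones are enough. Latent effects are now treated as nonrandom arrays, and the law of $(X,\varepsilon)$ may depend on them in any way.

**Assumption 4.** The states of different pairs (red, blue, both or neither) are independent, with

$$
\Pr(ij\text{ red})=K_{ij}s_is_j,\qquad \Pr(ij\text{ blue})=K_{ij}/(s_is_j).
$$

Here $K$ is symmetric with zero diagonal, $0\le K_{ij}\le C/n$, and $1/C\le s_i\le C$.

Model (2.1) has this product form with $s_i=\exp\{(a_i-a_{0i})/2\}$. The entry $K_{ij}$ is the geometric mean of the two probabilities, and $K$ need not have low rank or converge to a limit.

Let $\lambda_n$ be the largest eigenvalue of $K$. The product of the expected blue and red adjacency matrices is similar to $K^2$, so $\lambda_n^2$ is its spectral radius. This product is the counterpart, for exclusive links, of the inter-layer matrix $W_0W$ of Estrada et al. (2026).

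**Theorem 3.** *Let Assumptions 1–4 hold, and let $T$ be empty or take at most $\exp\{o(n)\}$ values.*

*(a) If $\liminf\lambda_n>1$, then $\log|\mathcal R|\gtrsim_p n$. Hence $\hat\theta$ is root-$n$ consistent and $\mathcal C_\tau$ has diameter $O_p(n^{-1/2})$.*

*(b) If $\limsup\lambda_n<1$, then for every $\theta'\neq\theta$ in $(-1,1)\times\mathbb R^k$ there is a second sequence of models satisfying Assumptions 1–4, with coefficient $\theta'$ and the same law of $(X,G,G_0)$, such that no estimator is consistent under both. The same holds for each coordinate in which $\theta'$ and $\theta$ differ.*

The estimator in (a) uses neither $K$ nor $s$, while (b) applies even if both are known. On either side of the threshold, the expected number of alternating circuits of any fixed length is bounded. Comparisons within tetrads, or within any configuration of fixed size, therefore see only boundedly many of them.

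### 5.1 Computation

Steps One and Two count and sample recolorings exactly, and no fast algorithm for this is claimed. The following replacement loses a logarithmic factor.

An *$L$-cycle* is an alternating circuit of length $L$ with distinct nodes. Let $N(H)$ count the $L$-cycles of a recoloring $H$, and let $H^Z$ result from exchanging the colors on the cycle $Z$. Start a Markov chain at $G$. From $H$, choose an $L$-cycle $Z$ uniformly, if there is one, and move to $H^Z$ with probability $\min\{1,N(H)/N(H^Z)\}$. Let $G'$ be the state at a time drawn uniformly from $\{0,\dots,\lceil n/L\rceil-1\}$.

**Proposition 1.** *Let Assumptions 1–4 hold with $T$ empty, $\liminf\lambda_n>1$, and the entries of $(X,\varepsilon)$ uniformly bounded. Let $L=O(\log n)$ be even with $\lambda_n^L\ge n$. Then this $G'$ can be generated in expected polynomial time, and Step Three applied to it gives $|\hat\theta-\theta|=O_p(\sqrt{\log n/n})$.*

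## 6 Discussion

A second layer need not be exogenous to be useful. If it shares its pair effects with the first, it shows which other peers each agent could equally well have had. In the sparse model of Section 5, away from the threshold, this comparison yields either the root-$n$ rate or no consistent estimator.

Assumption 1 is substantive. It suits layers of a similar kind, and it would be hard to defend for alumni cohorts paired with co-authorship. It generally fails when links respond to realized outcomes, and mismeasured, directed or weighted links are not treated. The impossibility result uses the freedom of the errors to depend on the flattened network, so stronger restrictions on the errors may restore consistency below the threshold. The set $\mathcal C_\tau$ is conservative, and no simulation evidence is offered. The case $\lambda_n\to1$, limit distributions, and root-$n$ estimation in polynomial time remain open.

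## Appendix A: Proofs of Main Results

By Jensen's inequality, $\sum_id_i(Wu)_i^4\le\sum_id_iu_i^4$ for every $u$. Also $y=(I-\beta W)^{-1}(\varepsilon+WX\delta)$, and $y_i=r_i(\vartheta)=\varepsilon_i$ at isolated nodes. Assumption 2 therefore gives

$$
E\sum_i(1+d_i)\Big\{y_i^4+\sup_{\vartheta}r_i(\vartheta)^4\Big\}=O(n), \tag{A.1}
$$

with the supremum over any bounded set.

**Proof of Theorem 1.** Draw $G'$ uniformly from $\mathcal R$, independently of everything else given $\mathcal F$. Let $V$ be its matrix and $G_0'$ its second layer.

For (b), put $\varepsilon'=y-WS\theta'$ and $y'=(I-\beta'V)^{-1}(\varepsilon'+VX\delta')$. The data $(y',X,G',G_0')$ satisfy (3.1) with coefficient $\theta'$ and error $\varepsilon'$. Assumption 1 holds because $G'$ is independent of $(X,\varepsilon')$ given $\mathcal F$. The joint law of the covariates and layers is unchanged, which gives Assumption 3(b). Assumption 2 follows from (A.1).

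Given $(\mathcal F,G,X)$, the vector $\varepsilon'$ is an affine function of $\varepsilon$ with linear part $(I-\beta'W)(I-\beta W)^{-1}$. The eigenvalues of this matrix are at least $(1-|\beta'|)/2$. So $\varepsilon'$ has density at most $\{2C/(1-|\beta'|)\}^n$, and averaging over $G$ gives Assumption 3(a). The two data sets coincide when $G'=G$, which has probability $E[1/|\mathcal R|]$. This proves (b), and with it the necessity in (a).

For sufficiency, suppose that models with coefficients $\theta$ and $\theta+\Delta$ give the same law of the data. Write $\Delta=(\Delta_0,\Delta_x^\top)^\top$ and define $m$ with the present $G'$. In each model, $(G,G')$ is exchangeable given $\mathcal F$, $X$ and that model's error. Hence $Em(\theta)=Em(\theta+\Delta)=0$. By Lemma B.1, $\|\xi(\Delta)\|=0$ almost surely. Since $\xi(\Delta)$ vanishes at isolated nodes, $\xi(\Delta)=0$.

With positive probability $G'\ne G$, so that $D=W-V$ has an entry $D_{ij}\ne0$. Given $(\mathcal F,G,G',X)$, the vector $y$ has a density. If $\Delta_0\ne0$, then $\xi_i(\Delta)$ is a nonconstant affine function of $y$ and cannot vanish almost surely. Thus $\Delta_0=0$, and (B.1) gives $DX\Delta_x=0$. Assumption 3(b), applied to $x_j$ in row $i$, forces $\Delta_x=0$. ∎

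**Proof of Theorem 2.** Put $g=X\delta$. Expanding the inverse and using self-adjointness, the two blocks of $h(V,\varepsilon,\theta)$ are

$$
\tfrac12\sum_{j\ge0}\beta^j\big\{\langle\varepsilon,V^{j+1}\varepsilon\rangle+2\langle\varepsilon,V^{j+2}g\rangle+\langle g,V^{j+3}g\rangle\big\},
\qquad
\langle X,V\varepsilon\rangle+\tfrac12\langle X,V^2g\rangle. \tag{A.2}
$$

The same expressions hold for $W$. Lemma B.2(a) and Minkowski's inequality give

$$
p\,E\big[|m(\theta)|^2\mid\mathcal F,X,\varepsilon\big]\le\kappa(\beta)^2d_+Q(\theta). \tag{A.3}
$$

Markov's inequality proves the coverage statement.

Now let $\log|\mathcal R|\gtrsim_p n$. If $|G\cup G_0|\le Bn$ and $1\le q\le Bn$, then $\log\nu(q)\le q\{1+\log(Bn/q)\}$. Since $|G\cup G_0|=O_p(n)$, it follows that $p\gtrsim_p n$. By (A.1) and (A.3), $|m(\theta)|=O_p(\sqrt n)$. The same bound holds for $|m(\hat\theta)|$ by minimization. It holds uniformly over $\mathcal C_\tau$ by (A.1) and the definition of that set.

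Lemma B.2(b) gives $|G\triangle G'|\gtrsim_p n$, so $\Lambda\gtrsim_p n$ in Lemma B.3. By Lemma B.1 and the Cauchy–Schwarz inequality,

$$
|\vartheta-\theta|\le8\,\{|m(\vartheta)|+|m(\theta)|\}/\Lambda\qquad\text{for all }\vartheta\in\Theta. \tag{A.4}
$$

Both rates follow. ∎

**Proof of Theorem 3.** Let $\mathcal F_0$ and $\mathcal R_0$ be the summary and the recolorings with $T$ omitted. Under Assumption 4, $G$ is uniform on $\mathcal R_0$ given $\mathcal F_0$.

(a) If $T$ takes at most $t_n$ values, it splits $\mathcal R_0$ into at most $t_n$ classes. Thus $\Pr\{|\mathcal R|\le|\mathcal R_0|/(nt_n)\}\le1/n$. Apply Lemma B.5 and Theorem 2.

(b) Fix a closed walk of even length with distinct links, and one of its two alternating colorings. The probability that it is present is the product of its entries of $K$, because the factors $s_i$ cancel at each passage through a node. Every link on an alternating circuit is the first link of such a walk. Since $\operatorname{tr}K^\ell\le C^2\lambda_n^{\ell-2}$ for even $\ell$, the expected number of such links is at most

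$$
2\sum_{\ell\ge4,\ \ell\text{ even}}\operatorname{tr}K^\ell\le\frac{2C^2}{1-\lambda_n^2}.
$$

Recolorings differ from $G$ only on these links, so the same quantity bounds $E\log|\mathcal R|$. By Jensen's inequality, $E[1/|\mathcal R|]$ is bounded away from zero. Theorem 1(b) then supplies a second sequence whose total variation distance from the first is bounded away from one. An estimator of a differing coordinate that was consistent under both would force that distance to tend to one. ∎

**Proof of Proposition 1.** The expected number of paths of length at most $L$ made of red or blue links is at most $n\sum_{\ell\le L}(2C^3)^\ell$, which is polynomial in $n$. Listing them once suffices to run the chain.

The probability of moving from $H$ to $H^Z$ is $q_Z=1/\max\{N(H),N(H^Z)\}$, which is symmetric. So the chain $(H_j)$ is stationary and reversible given $(\mathcal F,X,\varepsilon)$.

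*The moment at the truth.* Let $u,u'$ be functions of $(X,\varepsilon)$ with entries bounded by $B$. Put $\chi(H)=\langle u,W_H^\ell u'\rangle$, where $W_H$ is the matrix of $H$. One move changes $2L$ entries of the adjacency matrix. Telescoping the $\ell$th power shows that it changes $\chi$ by at most $2\ell LB^2$.

The spectral theorem and the inequality $1-x^j\le j(1-x)$ on $[-1,1]$ give, as in Ball (1992),

$$
E\{\chi(H_j)-\chi(H_0)\}^2\le j\,E\{\chi(H_1)-\chi(H_0)\}^2\le4\ell^2B^4nL\qquad(j\le n/L).
$$

By (A.2), $|m(\theta)|=O_p(\sqrt{nL})$.

*The distance moved.* Use the notation of Lemma B.4, evaluated at $H_j$, which has the same law as $G$. Put $Y_j=H_j\triangle G$. A move along $Z$ changes $|Y_j|$ by $L-2|Z\cap Y_j|$.

Fix $\eta>0$. Define $\psi(0)=0$ and $\psi'(x)=\min\{1,(2-x/(\eta n))_+\}$, so that $0\le\psi\le2\eta n$. The map $(H,Z)\mapsto(H^Z,Z)$ preserves probabilities, and therefore

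$$
E\sum_Z|q_Z-1/\bar N|\le2E|1-N/\bar N|=o(1).
$$

Replacing $q_Z$ by $1/\bar N$ thus changes the expected increment of $\psi(|Y_j|)$ by $o(L)$. Linearizing $\psi$ changes it by at most $L^2/(\eta n)=o(L)$. Hence, uniformly in $j$,

$$
\begin{aligned}
E\{\psi(|Y_{j+1}|)-\psi(|Y_j|)\}
&\ge\bar N^{-1}E\Big[\psi'(|Y_j|)\Big(LN-2\sum_{e\in Y_j}N_e\Big)\Big]-o(L)\\
&\ge L\big\{\Pr(|Y_j|\le\eta n)-C'\sqrt\eta-o(1)\big\}.
\end{aligned}
$$

The last line uses Lemma B.4 and the bound $\sum_{e\in Y_j}N_e\le(2\eta n\sum_eN_e^2)^{1/2}$, which holds wherever $\psi'>0$. The constant $C'$ does not depend on $\eta$.

Summing over $j<\lceil n/L\rceil$ gives $\Pr(|G\triangle G'|\le\eta n)\le2\eta+C'\sqrt\eta+o(1)$. Thus $|G\triangle G'|\gtrsim_p n$. Lemma B.3 and (A.4) finish the proof. ∎

## Appendix B: Auxiliary Results

For a recoloring $G'$ with matrix $V$, let $D=W-V$. For $\Delta=(\Delta_0,\Delta_x^\top)^\top$, define

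$$
\xi(\Delta)=\Delta_0(Dy+VDX\delta)+(I-\beta V)DX\Delta_x. \tag{B.1}
$$

**Lemma B.1 (Monotonicity).** *For all data, every $G'\in\mathcal R$ and every $\Delta$ with $|\beta+\Delta_0|<1$,*

$$
\Delta^\top\{m(\theta)-m(\theta+\Delta)\}\ge\|\xi(\Delta)\|^2/8 .
$$

**Proof.** Move along $\vartheta=(b,\phi^\top)^\top=\theta+t\Delta$ for $t\in[0,1]$. The residual $r=r(\vartheta)$ has derivative $-u$, where $u=WS\Delta$. Set

$$
z=V(I-bV)^{-1}(r+VX\phi),\qquad u_V=\Delta_0z+VX\Delta_x .
$$

The matrix $V(I-bV)^{-1}$ is self-adjoint, and its derivative in $b$ is its square. The derivatives in $t$ of the two blocks of $h(V,r,\vartheta)$ are therefore

$$
\tfrac12\Delta_0\|z\|^2+\langle z,VX\Delta_x-u\rangle,\qquad
\langle VX,\tfrac12VX\Delta_x-u\rangle .
$$

Multiplying by $\Delta^\top$ gives $\tfrac12\|u_V\|^2-\langle u_V,u\rangle$. With $W$ in place of $V$ one has $z=Wy$ and $u_W=u$, so the same expression equals $-\tfrac12\|u\|^2$. Subtracting,

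$$
\frac{d}{dt}\Delta^\top m(\vartheta)=-\tfrac12\|u-u_V\|^2 .
$$

Next, $(I-bV)z=V(y-bWy-DX\phi)$, so $(I-bV)(Wy-z)=Dy+VDX\phi$. It follows that

$$
(I-bV)(u-u_V)=\Delta_0Dy+DX\Delta_x+VDX(\Delta_0\phi-b\Delta_x)=\xi(\Delta),
$$

because $\Delta_0\phi-b\Delta_x=\Delta_0\delta-\beta\Delta_x$ for every $t$. Since $I-bV$ has norm at most two, $\|u-u_V\|\ge\|\xi(\Delta)\|/2$. Integrate over $t$. ∎

**Lemma B.2 (Pinning by walks).** *Let Assumption 1 hold, and let $G'$ come from Steps One and Two.*

*(a) If $u,u',Q$ are functions of $(\mathcal F,X,\varepsilon)$, with $\sum_id_iu_i^4\le Q$ and $\sum_id_iu_i'^4\le Q$, then for every $\ell\ge1$,*

$$
p\,E\big[\langle u,(W^\ell-V^\ell)u'\rangle^2\mid\mathcal F,X,\varepsilon\big]\le16\ell^3d_+Q .
$$

*(b) $\Pr(|G\triangle G'|\le p\mid\mathcal F)\le|\mathcal R|^{-1/3}$.*

**Proof.** Condition on $(\mathcal F,X,\varepsilon)$. Under any recoloring that contains its links, a walk $(i_0,\dots,i_\ell)$ has probability $(d_{i_0}/d_+)\prod_{j<\ell}d_{i_j}^{-1}$. This does not depend on the recoloring. Given the walks, $G$ is therefore uniform on $\mathcal R_P$. Hence $G'$ and $G$ have the same joint law with the walks.

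(a) Suppose $J_\ell\ge1$, so that $J_\ell\ge p/(4\ell^3)$. Let $\hat\chi$ be the average of $d_+u_{i_0}u'_{i_\ell}$ over the walks of length $\ell$. Given $G$, its mean is $\langle u,W^\ell u'\rangle$. Both endpoints have the law $(d_i/d_+)$, so by Cauchy–Schwarz its variance is at most $d_+Q/J_\ell$.

By the equality of joint laws, $\hat\chi$ estimates $\langle u,V^\ell u'\rangle$ with the same mean squared error. The difference of the two targets thus has second moment at most $4d_+Q/J_\ell$, as required. If $J_\ell=0$, then $p<2\ell^3$, and it suffices that each target is at most $\|u\|\|u'\|\le(d_+Q)^{1/2}$ in absolute value.

(b) At most $\nu(p)$ recolorings lie within distance $p$ of $G$. The probability is therefore at most $\nu(p)E[1/|\mathcal R_P|]$. There are at most $\nu(p)$ possible values $P_0$ of $P$, and each has probability at most $\Pr(P_0\subseteq G)=|\mathcal R_{P_0}|/|\mathcal R|$. This gives the bound $\nu(p)^2/|\mathcal R|\le|\mathcal R|^{-1/3}$. ∎

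**Lemma B.3 (Relevance).** *Let Assumptions 2–3 hold. Suppose that $G'\in\mathcal R$, that $(G,G')$ is independent of $(X,\varepsilon)$ given $\mathcal F$, and that $|G\triangle G'|\gtrsim_p n$. Then $\Lambda=\min_{|\Delta|=1}\|\xi(\Delta)\|^2\gtrsim_p n$.*

**Proof.** For small $\eta$ and large $B$, the events

$$
|G\triangle G'|\ge\eta n,\qquad\sum_if_i^2\le Bn,\qquad\sum_i(1+d_i)(y_i^2+|x_i|^2)\le Bn
$$

hold together with limiting probability as close to one as desired. Condition on $(\mathcal F,G,G')$ satisfying the first two, and call the third $\mathcal E$. It suffices to show that, on $\mathcal E$ and outside an event of vanishing probability, $\Lambda$ is at least a constant times $n$. Constants may depend on $\eta$ and $B$.

*An induced matching.* Put $\bar f=2B/\eta$. At most $\eta n/2$ links touch a node with $f_i>\bar f$. Among the remaining links of $G\triangle G'$, greedily choose $i_1j_1,\dots,i_tj_t$ so that endpoints of different chosen links are distinct and nonadjacent in $G\cup G_0$. Each choice eliminates at most $2\bar f^2$ candidates, so $t\ge\eta n/(4\bar f^2)$. Then $|D_{i_lj_l}|\ge1/\bar f$, and $D_{i_lj_{l'}}=0$ for $l\ne l'$. Let $J=\{j_1,\dots,j_t\}$.

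*The covariates.* Fix a unit vector $a$. Then $(DXa)_{i_l}=D_{i_lj_l}(a^\top x_{j_l}-z_l)$, where $z_l$ depends only on rows of $X$ outside $J$. Reveal those rows, and then $x_{j_1},x_{j_2},\dots$ in order. By Assumption 3(b) and iterated expectations, each event $|(DXa)_{i_l}|\ge c/\bar f$ has conditional probability at least $c$. By Azuma's inequality, at least $ct/2$ of them occur, except with probability at most $\exp(-c^2t/8)$.

On $\mathcal E$, the map $a\mapsto\|DXa\|$ is Lipschitz with constant $2\sqrt{Bn}$. A finite net of unit vectors, of size independent of $n$, therefore gives

$$
\|DX\Delta_x\|\ge c_1\sqrt n\,|\Delta_x|\quad\text{for all }\Delta_x. \tag{B.2}
$$

*The outcomes.* Condition also on $X$. Since $|\det(I-\beta W)|\le2^n$, the vector $y$ has density at most $(2C)^n$. Define $\Pi u=(u_{i_l}/D_{i_lj_l})_{l\le t}$, so that $\|u\|\ge|\Pi u|/\bar f$. Let $\mathcal V\subset\mathbb R^t$ be a subspace of dimension $2k$ containing the columns of $\Pi DX$ and $\Pi VDX$. By (B.1),

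$$
\|\xi(\Delta)\|\ge|\Delta_0|\operatorname{dist}(\Pi Dy,\mathcal V)/\bar f .
$$

Moreover, $\Pi Dy$ equals $y_J$ plus a function of the other coordinates of $y$.

Consider the set of $y$ with $|y|^2\le Bn$ and $\operatorname{dist}(\Pi Dy,\mathcal V)\le\rho\sqrt n$. The coordinates outside $J$ lie in a ball of radius $\sqrt{Bn}$, and so does the projection of $y_J$ on $\mathcal V$. Given these, the projection of $y_J$ on $\mathcal V^\perp$ lies in a ball of radius $\rho\sqrt n$.

Comparison with a Gaussian integral shows that, for any $\rho>0$, a ball of radius $\rho\sqrt n$ in $\mathbb R^q$ has volume at most $\exp(n/2)(2\pi\rho^2)^{q/2}$. By Fubini's theorem, the set has probability at most $C_1^n\rho^{t-2k}$, with $C_1$ independent of $\rho$. This tends to zero for a small fixed $\rho$. Thus

$$
\|\xi(\Delta)\|\ge c_2\sqrt n\,|\Delta_0|\quad\text{for all }\Delta. \tag{B.3}
$$

Finally, (B.1), (B.2) and $\mathcal E$ give $\|\xi(\Delta)\|\ge\sqrt n\{(1-|\beta|)c_1|\Delta_x|-C_2|\Delta_0|\}$. Together with (B.3), this yields $\|\xi(\Delta)\|\ge c_3\sqrt n\,|\Delta|$. ∎

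**Lemma B.4 (Long alternating cycles).** *Let Assumption 4 hold with $\liminf\lambda_n>1$, and let $L=O(\log n)$ be even with $\lambda_n^L\ge n$. Let $N$ count the $L$-cycles, let $N_e$ count those through the pair $e$, and put $\bar N=EN$. Then $\bar N>0$ for large $n$, and*

$$
E\sum_eN_e^2=O\{(L\bar N)^2/n\},\qquad\operatorname{var}N=o(\bar N^2).
$$

**Proof.** Write $\lambda=\lambda_n$, which is the operator norm of the nonnegative matrix $K$. Each row of $K$ has Euclidean norm at most $C/\sqrt n$. Since $\lambda\ge1$,

$$
(K^\ell)_{ij}\le C^2\lambda^\ell/n\qquad(\ell\ge1). \tag{B.4}
$$

Give a walk the weight equal to the product of its entries of $K$. A cycle has two alternating colorings, each present with probability equal to its weight, and it corresponds to $2L$ closed walks. So $L\bar N$ is the total weight of closed walks of length $L$ with distinct nodes.

All closed walks together weigh $\operatorname{tr}K^L\ge\lambda^L$. By (B.4), those that repeat a node at two given positions weigh at most $C^4\lambda^L/n$. There are fewer than $L^2$ pairs of positions, so $L\bar N\ge\lambda^L/2$ for large $n$.

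Now condition on the presence of a colored cycle $Z$, and fix an oriented link $e\in Z$. Any other $L$-cycle through $e$ consists of $j\ge1$ arcs of $Z$, joined by $j$ nonempty paths that use no link of $Z$. Its colors are determined by that of $e$. It can be specified as follows.

- An arc of length $a$ containing $e$ can be chosen in at most $a$ ways.
- Each further oriented arc of a given length can be chosen in at most $2L$ ways.
- The lengths of the joining paths can be chosen in at most $L^{j-1}$ ways.

Along a joining path the factors $s_i$ cancel, except at the two ends. By (B.4), the joining paths of length $\ell$ between given ends have total probability at most $C^4\lambda^\ell/n$. The lengths of all arcs and paths sum to $L$. Therefore

$$
E[N_e\mid Z\text{ present}]
\le1+\lambda^L\sum_{j\ge1}(2L^2)^{j-1}\Big(\frac{C^4}{n}\sum_{a\ge1}a\lambda^{-a}\Big)^j
=O(\lambda^L/n).
$$

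Summing over $Z$ and $e\in Z$ gives $E\sum_eN_e^2=O(L\bar N\lambda^L/n)$, which is the first claim. Cycles without a common link are independent. Hence $\operatorname{var}N\le E\sum_eN_e^2=O(L^2\bar N^2/n)=o(\bar N^2)$. ∎

**Lemma B.5 (Exponentially many recolorings).** *Under Assumption 4 with $T$ empty and $\liminf\lambda_n>1$, one has $\log|\mathcal R|\gtrsim_p n$.*

**Proof.** Choose $q\in(0,1)$ with $\liminf(1-q)\lambda_n>1$. Mark each pair independently with probability $q$, and let $M$ be the marked set. The unmarked red and blue links satisfy Assumption 4 with matrix $(1-q)K$. Apply Lemma B.4 to them with the smallest admissible $L$, so that $N$ and $N_e$ count cycles avoiding $M$.

Let $\sigma_e=1$ for a red link and $\sigma_e=-1$ for a blue link. Sums below run over these links, whose set is fixed by $\mathcal F$. Let $\mathcal G$ be generated by $(\mathcal F,M,\sigma_M)$, and put

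$$
\Gamma=E\Big[\sum_e\operatorname{var}(\sigma_e\mid\mathcal G)\,\Big|\,\mathcal F\Big].
$$

*Entropy bounds $\Gamma$.* Let $\mathsf H$ denote entropy under the uniform law on $\mathcal R$. For fixed $M$, the chain rule gives

$$
\log|\mathcal R|\ge\mathsf H(\sigma_M)\ge\sum_{e\in M}\mathsf H(\sigma_e\mid\sigma_{M\setminus e}).
$$

Average over $M$. The event $e\in M$ has probability $q$ and is independent of $M\setminus e$. Also $\mathsf H(\sigma_e\mid\sigma_{M\setminus e})\ge\mathsf H(\sigma_e\mid\sigma_M)$, and the entropy of a sign is at least half its variance. Hence $\log|\mathcal R|\ge q\Gamma/2$.

*Cycles force $\Gamma$ to be large.* Given $\mathcal G$, the coloring is uniform among the recolorings that agree on $M$. The two alternating colorings of any unmarked cycle are therefore equally likely, so $E[\sigma_eN_e\mid\mathcal G]=0$. Since $\sigma_e^2=1$,

$$
E[N_e\mid\mathcal G]=E\big[\sigma_eN_e\{\sigma_e-E(\sigma_e\mid\mathcal G)\}\mid\mathcal G\big].
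$$

Sum over $e$, take expectations given $\mathcal F$, and apply Cauchy–Schwarz:

$$
\big(L\,E[N\mid\mathcal F]\big)^2\le\Gamma\;E\Big[\sum_eN_e^2\,\Big|\,\mathcal F\Big].
$$

By Lemma B.4, $E[N\mid\mathcal F]\ge\bar N/2$ with probability tending to one. By the same lemma and Markov's inequality, the last conditional expectation is $O_p\{(L\bar N)^2/n\}$. Thus $\Gamma\gtrsim_p n$. ∎

## References

An, W., P. Estrada, J. Estrada and D. Jacho-Chávez. 2026. "Estimating Peer Influence in Multilayer Networks." *Social Networks* 86: 252–265.

Ball, K. 1992. "Markov Chains, Riesz Transforms and Lipschitz Maps." *Geometric and Functional Analysis* 2: 137–172.

Borusyak, K. and P. Hull. 2023. "Nonrandom Exposure to Exogenous Shocks." *Econometrica* 91: 2155–2185.

Bramoullé, Y., H. Djebbari and B. Fortin. 2009. "Identification of Peer Effects through Social Networks." *Journal of Econometrics* 150: 41–55.

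Brenier, Y. 1991. "Polar Factorization and Monotone Rearrangement of Vector-Valued Functions." *Communications on Pure and Applied Mathematics* 44: 375–417.

Chamberlain, G. 1980. "Analysis of Covariance with Qualitative Data." *Review of Economic Studies* 47: 225–238.

Chan, T. J., J. Estrada, K. Huynh, D. Jacho-Chávez, C. T. Lam and L. Sánchez-Aragón. 2024. "Estimating Social Effects with Randomized and Observational Network Data." *Journal of Econometric Methods* 13: 205–224.

Dano, K., B. Honoré and M. Weidner. 2025. "Binary Choice Logit Models with General Fixed Effects for Panel and Network Data." arXiv:2508.11556.

Ding, J., Y. Wu, J. Xu and D. Yang. 2023. "The Planted Matching Problem: Sharp Threshold and Infinite-Order Phase Transition." *Probability Theory and Related Fields* 187: 1–71.

Egami, N. and E. Tchetgen Tchetgen. 2024. "Identification and Estimation of Causal Peer Effects Using Double Negative Controls for Unmeasured Network Confounding." *Journal of the Royal Statistical Society, Series B* 86: 487–511.

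Estrada, J., K. P. Huynh, D. T. Jacho-Chávez and L. Sánchez-Aragón. 2026. "Regression with Observational Multilayered Network Data." arXiv:2608.01421.

Gaudio, J., C. Sandon, J. Xu and D. Yang. 2025. "Phase Transitions in Planted $k$-Factor Recovery." arXiv:2503.08984.

Goldsmith-Pinkham, P. and G. Imbens. 2013. "Social Networks and the Identification of Peer Effects." *Journal of Business and Economic Statistics* 31: 253–264.

Graham, B. 2017. "An Econometric Model of Network Formation with Degree Heterogeneity." *Econometrica* 85: 1033–1063.

Jochmans, K. 2023. "Peer Effects and Endogenous Social Interactions." *Journal of Econometrics* 235: 1203–1214.

Johnsson, I. and H. R. Moon. 2021. "Estimation of Peer Effects in Endogenous Social Networks: Control Function Approach." *Review of Economics and Statistics* 103: 328–345.

Lee, L.-F. 2007. "GMM and 2SLS Estimation of Mixed Regressive, Spatial Autoregressive Models." *Journal of Econometrics* 137: 489–514.

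Manski, C. 1993. "Identification of Endogenous Social Effects: The Reflection Problem." *Review of Economic Studies* 60: 531–542.

Montanari, A. 2008. "Estimating Random Variables from Random Sparse Observations." *European Transactions on Telecommunications* 19: 385–403.

Pelican, A. and B. Graham. 2020. "An Optimal Test for Strategic Interaction in Social and Economic Network Formation between Heterogeneous Agents." NBER Working Paper 27793.

Shalizi, C. and A. Thomas. 2011. "Homophily and Contagion Are Generically Confounded in Observational Social Network Studies." *Sociological Methods and Research* 40: 211–239.
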